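# A general minimax theory for tensor screening through halos

Claude

*Autonomous unpublished manuscript*

**Abstract:** Important variables in a tensor predictor tend to form regions, and smoothing the marginal utilities is known to improve screening in practice. The existing guarantees for smoothed screening, however, have the same rate as those for marginal screening. In this article, we determine what spatial structure can achieve for an arbitrary polynomial-size dictionary of overlapping regions. With $n$ observations, $p$ entries and signal level $\delta$, the noise acts as if $k\asymp\log p/(n\delta^2)$ entries were erased from every important region. The smallest model size that permits SURE screening is the halo function of the dictionary at level $k$, up to constant factors in its value and its arguments. A polynomial-time ranking attains this size without knowing the sparsity or the signal level. In tensor regression and discriminant analysis it needs no marginal signal condition. For blocks of $m$ entries, the required sample size drops by a factor of $m$. For segments of unknown orientation in a matrix, this gain necessarily inflates the model size by a factor of $\log m$. Near-linear screening of segments for all tensor orders is equivalent to a discretized Kakeya conjecture in all dimensions.

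**MSC2020 subject classifications:** 62C20, 62F07, 42B25.

**Keywords and phrases:** Halo function, minimax model size, SURE screening property, tensor.

## 1. Introduction

Screening reduces a very large set of predictors to a list that contains every important one with high probability. This requirement is the SURE screening property [7]. Most methods rank the predictors by a marginal utility [7, 8, 14]. To retain effects of size $\delta$ among $p$ predictors, they need a sample size of order $\log p/\delta^2$.

For images and other tensors, the important entries usually occupy regions. Min and Mai [15] proposed smoothed tensor screening (STS), which adds to each utility a multiple of the average over its neighbors. Their experiments show large gains for blocks, diamonds, triangles and line segments. Their theory shows that smoothing preserves the rate of marginal screening. It does not say how much can be gained, how the gain depends on the shapes, or how information should be pooled to obtain it.

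Related work treats other losses or particular shapes. Verzelen [19] gave limits on dimension reduction without spatial structure. The presence of a cluster can be detected at known rates for many geometric classes [2], and recovery of block signals is studied in [17]. Structured sparsity theory bounds the estimation error by a coding complexity [9], and support recovery for unions of overlapping groups is studied under additional conditions in [10]. A small estimation error, however, does not prevent the loss of a whole region or of the edge of one. Screening allows neither.

In this article, we characterize the minimax model size for every polynomial-size dictionary $\mathcal B$ of regions. For a set $A$ of entries, let
$$
H_k(A)=\bigcup\{B\in\mathcal B:\ |B\setminus A|\le k\},\qquad h(s,k)=\max_{|A|\le s}|H_k(A)|. \tag{1.1}
$$
The *halo* $H_k(A)$ collects all regions that could be important if $A$ missed up to $k$ entries of each important region. Let $d^*$ be the smallest model size at which SURE screening is possible with sparsity $s$. Under the conditions of Theorem 4.3, we prove that
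$$
\tfrac12\,h(s/4,ck)\ \le\ d^*\ \le\ h(Cs,Ck),\qquad k=\min\Big\{s,\frac{\log p}{n\delta^2}\Big\}. \tag{1.2}
$$
There is no assumption on the sizes, shapes or overlaps of the regions. The statistical problem thus reduces to a deterministic one. To our knowledge, no such characterization was previously available.

The upper bound is attained by a procedure that we call halo tensor screening (HTS). It accepts general utilities and requires only second moments. We also evaluate $h$ for several dictionaries. Regions of equal volume turn out to have very different costs, and oriented segments lead to the geometry of Besicovitch sets.

Section 2 gives the background, and Section 3 describes HTS. The theoretical results are in Section 4. Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Background

### 2.1. Tensor notation

The predictor is $\mathbf X\in\mathbb R^{p_1\times\cdots\times p_R}$ and the response is $Y$. The index set is $\mathcal V=\prod_r\{1,\dots,p_r\}$, with $p=|\mathcal V|$, and its elements $x,y$ are called entries. We identify tensors with vectors in $\mathbb R^{\mathcal V}$. We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}$ for the corresponding distance, and $z_V$ for the restriction of $z$ to $V\subseteq\mathcal V$. A tensor normal distribution is a Gaussian distribution with covariance $\Sigma=\Sigma_R\otimes\cdots\otimes\Sigma_1$. Positive constants $c,C$ may change from line to line.

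### 2.2. Screening with a dictionary of regions

A *dictionary* $\mathcal B$ is a family of nonempty subsets of $\mathcal V$, called regions. A region is *$\delta$-active* for a tensor $\beta$ if $\beta\ge\delta$ throughout it or $\beta\le-\delta$ throughout it. Write $\mathcal D(\beta)$ for the support of $\beta$, and define
$$
\Theta(s,\delta)=\{\beta:\ \mathcal D(\beta)\text{ is a union of }\delta\text{-active regions},\ \|\beta\|^2\le s\delta^2\}.
$$
Then $|\mathcal D(\beta)|\le s$. Measuring sparsity by a squared norm over $\delta^2$ is also how model sizes are bounded for marginal screening [8]. Coefficients need not be constant on a region. Proposition 4.1 treats sparsity measured by $|\mathcal D(\beta)|$ alone.

The function $h$ in (1.1) is nondecreasing in both arguments, which may be any nonnegative reals. Its name comes from the differentiation of integrals [6], where halos are defined through relative density.

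**Example 1.** Take two disjoint cores of $m$ entries. Divide the other entries into petals of $l<m$ entries, and attach half of the petals to each core. A region is a core together with one of its petals. Then $h(s,k)\le2s$ for $k\le l/2$, while $h(s,k)=p$ for $k\ge l$ and $s\ge2m$. Thus the difficulty depends on $l$, however large the regions are.

Now let $\beta=2\delta$ on one region of the first core and $\beta=\delta$ on one region of the second. Every region of the first core has average above $\delta$. A ranking by region averages must therefore keep half of the tensor, even without noise.

## 3. Halo tensor screening

### 3.1. The proposed procedure

Let $\phi\in\mathbb R^{\mathcal V}$ be the tensor of population utilities. The data are processed in $T$ rounds. Round $t$ supplies an unbiased estimate $U^t$ of $\phi_{V_t}$, where the sets $V_t\subseteq\mathcal V$ are fixed and each entry belongs to exactly $N$ of them. The inputs are a second-moment bound $\sigma^2$ and an error probability $\alpha$.

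For a region $B$, a sign $\nu\in\{-1,1\}$ and a level $\lambda\in\{\sigma2^{-i}:0\le i\le\lceil\frac12\log_2(Np)\rceil\}$, consider the convex set
$$
\{z\in\mathbb R^{\mathcal V}:\ \nu z_x\ge\lambda\text{ for all }x\in B\}.
$$
Keep those sets for which $\lambda^2|B\cap V_t|\le\sigma^2$ for all $t$, and add the set $\{0\}$. Denote the resulting sets by $\mathcal C_1,\dots,\mathcal C_M$, and put
$$
\tau=128\sigma^2\log(4M/\alpha)/N.
$$
For $z\in\mathbb R^{V_t}$, let $g_j(z)$ be the vector from $z$ to its projection on the restriction of $\mathcal C_j$ to $V_t$. For the set $\{0\}$ this is $-z$. For the other sets its coordinates are $\nu(\lambda-\nu z_x)_+1\{x\in B\}$. HTS has three steps.

First, we smooth the utilities. Start with weights $w_j=1/M$. In round $t$, compute
$$
f^t=\arg\min_{z\in\mathbb R^{V_t},\,\|z\|\le\sigma}\ \sum_jw_j\|g_j(z)\|^2. \tag{3.1}
$$
Then read $U^t$, set $\xi_j=\langle g_j(f^t),U^t-f^t\rangle/(8\sigma^2)$, and update
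$$
w_j\leftarrow w_j\,(1+\xi_j+\xi_j^2/2)\exp\{-\|g_j(f^t)\|^2/(16\sigma^2)\}. \tag{3.2}
$$
Let $\widehat\phi_x$ be the average of $f^t_x$ over the $N$ rounds that involve $x$.

Second, we compute the screening utility
$$
\psi_x=\sup\Big\{\lambda\in\mathbb R:\ \sum_{y\in B}(\lambda-\nu\widehat\phi_y)_+^2\le2\tau\ \text{ for some region }B\ni x\text{ and sign }\nu\Big\}, \tag{3.3}
$$
with $\psi_x=-\infty$ if no region contains $x$.

Finally, we return the set $\widehat{\mathcal S}(d)$ of the $d$ entries with the largest $\psi_x$.

In (3.1), each region pulls its entries toward its level, while the set $\{0\}$ pulls all entries toward zero. A region gains weight only from entries that the current fit leaves unexplained. This is how HTS handles overlaps.

Given a Lagrange multiplier, (3.1) separates into univariate piecewise quadratic problems. The running time is therefore polynomial in $T$, $p$ and $|\mathcal B|$. The ranking uses neither $s$ nor $\delta$.

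### 3.2. Relation to other approaches

The mechanism of the first step comes from online learning. Choosing a forecast against which a weighted family of bets cannot profit is the idea of defensive forecasting [20]. In hypothesis selection, Bousquet, Kane and Moran sought a distribution that is nearly as close as the truth to every candidate; see [3]. Recent algorithms for that problem combine weighted minimization with multiplicative weights [11, 23]. Lemma A.1 is a Euclidean, squared-distance counterpart under second moments. The factor $1+\xi+\xi^2/2$ is due to Catoni [4]. The new point for screening is that such a fit misses only $O(\tau/\delta^2)$ entries of each active region, and that this property determines the minimax model size.

### 3.3. Halo tensor screening with three types of utilities

*Marginal covariances.* Take $V_t=\mathcal V$, $N=T=n$ and $U^t=Y^t\mathbf X^t$. Any other unbiased marginal statistic, computed on disjoint batches, can be used in the same way. The entries may be dependent.

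*Decorrelated covariances.* For tensor normal data, estimate the Kronecker covariance on half of the sample. On the other half, take $U^t=Y^t\widehat\Sigma^{-1}\mathbf X^t$. The estimator $\widehat\Sigma$ is given in Appendix A.3.

*Model-free scores.* Suppose that the entries are independent given a class label. Let $P_x$ be a randomized permutation $p$-value for any marginal statistic, such as distance correlation [14]. Given the labels, the scores $1-2P_x$ are independent and have mean zero at unimportant entries. Process one entry per round, so that $T=p$ and $N=\sigma=1$.

## 4. Theoretical properties

### 4.1. Two generic theorems

Let $\mathcal D$ be the set of important entries, and let $\mathcal F_t$ be generated by $U^1,\dots,U^t$. We use two conditions.

**Condition (C1).** *For all $t$ and $v$, $\mathrm E(U^t\mid\mathcal F_{t-1})=\phi_{V_t}$ and $\mathrm E(\langle v,U^t\rangle^2\mid\mathcal F_{t-1})\le\sigma^2\|v\|^2$.*

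**Condition (C2).** *There is a tensor $\beta$ whose $\delta$-active regions cover $\mathcal D$, such that $\|\beta-\phi\|^2\le\tau/16$, $\|\beta\|^2\le s\delta^2$ and $\max_t\|\beta_{V_t}\|\le\sigma$.*

The basic case is $\beta=\phi$, in which the last inequality follows from (C1). Unimportant entries may have nonzero utilities, and no gap between important and unimportant entries is required.

**Theorem 4.1.** *Under Condition (C1), the following statements hold together with probability at least $1-\alpha$.*

*(i) For every $j$, $\operatorname{dist}^2(\widehat\phi,\mathcal C_j)\le16\operatorname{dist}^2(\phi,\mathcal C_j)+\tau$.*

*(ii) If Condition (C2) holds and $k=32\tau/\delta^2$, then $\mathcal D\subseteq\widehat{\mathcal S}(d)$ for every $d\ge h(512s+2k,k)$.*

The next theorem shows that no rule can avoid the halo. Rules may be randomized and may know all parameters except the support.

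**Theorem 4.2.** *Let $1\le k\le s$ be integers and let $\alpha\le1/2$. For each union $D$ of regions with $|D|\le4s$, including the empty union, let $P_D$ be a distribution of the data. Suppose that*
$$
\mathrm{KL}(P_D\|P_{D'})\le\kappa|D'\setminus D|\ \text{ whenever }D\subseteq D',\qquad 8\kappa k\le\log\frac{s}{16k\alpha}.
$$
*If a rule satisfies $|\widehat{\mathcal S}|\le d$ and $P_D(D\subseteq\widehat{\mathcal S})\ge1-\alpha$ for all such $D$, then $d\ge h(s,k)/2$.*

### 4.2. The minimax model size

We consider $n$ independent observations from the tensor linear model [22] or the tensor discriminant analysis model [16]:
$$
Y=\langle\beta,\mathbf X\rangle+e,\qquad \mathbf X\sim N(0,\Sigma),\quad e\sim N(0,1)\text{ independent of }\mathbf X; \tag{4.1}
$$
$$
\operatorname{pr}(Y=\pm1)=1/2,\qquad \mathbf X\mid Y\sim N(Y\Sigma\beta,\Sigma). \tag{4.2}
$$
In both models the important set is $\mathcal D(\beta)$. The covariance $\Sigma$ is an unknown Kronecker product with eigenvalues in $[1/L,L]$. We assume that $p_r^2\le Lp$ for all $r$, so that no mode dominates.

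Let $d^*$ be the least $d$ for which some rule returns at most $d$ entries and contains $\mathcal D(\beta)$ with probability at least $1-\alpha$, for all such $\Sigma$ and all $\beta\in\Theta(s,\delta)$.

**Theorem 4.3.** *Fix $R\ge2$, $L\ge1$ and $a,b>0$. There are constants $c,C,p_0$, depending only on these, with the following property in both models. Let $p\ge p_0$, $\alpha\le1/2$ and $s\delta^2\le1$, and let $\mathcal B$ be any dictionary with $\max(n,|\mathcal B|,1/\alpha)\le p^b$. Put $k=\min\{s,\log p/(n\delta^2)\}$.*

*(i) We have $d^*\le h(Cs,Ck)$, and this size is attained in polynomial time.*

*(ii) If $s\ge p^ak\alpha$, then $d^*\ge h(s/4,ck)/2$.*

The condition in (ii) always holds when $\alpha\le p^{-a}$. It holds for every $\alpha$ when $ns\delta^2\ge p^a\log p$.

The theorem concerns the coefficient $\beta$ itself. An important entry may be marginally uncorrelated with $Y$, because the Kronecker structure lets us remove the correlation at no cost in rate.

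The same characterization holds for model-free scores.

**Corollary 4.1.** *Suppose that the data are independent scores $U_x\in[-1,1]$, $x\in\mathcal V$, with otherwise arbitrary distributions and mean tensor in $\Theta(s,\delta)$, where $\delta\le1/2$. Then Theorem 4.3 holds with $n=1$ and without the restriction $s\delta^2\le1$.*

If the coefficients have very different magnitudes, at most one more halo is needed.

**Proposition 4.1.** *In Theorem 4.3, replace the constraint $\|\beta\|^2\le s\delta^2$ by $|\mathcal D(\beta)|\le s$ and $\|\beta\|\le1$. Then (ii) still holds, and $d^*\le h(h(s,Ck)+Cs,\ Ck)$.*

We make no claim about running time in Proposition 4.1.

### 4.3. Blocks, connected regions and segments

In this section, the bounds on $h$ are stated for integer $k$, and their constants depend only on $R$. A block is a product of integer intervals. Two entries are adjacent if their sup-distance is one, as in [15].

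**Proposition 4.2.** *(i) Let $\mathcal B$ consist of all blocks with at least $m$ entries, where $m\le p$. Then $h(s,k)\le Cs$ for $k\le m/2$, and $h(s,k)=p$ for $k\ge2m$.*

*(ii) Let $\mathcal B$ consist of all connected sets of $m$ entries, where $m\le\min(s,p_1,\dots,p_R)$. Then $h(s,k)\asymp\min\{p,sk^{R-1}\}$ for $1\le k\le m/2$.*

For blocks with $s\ge Cm$, Theorem 4.3 gives a threshold at
$$
n\asymp\frac{\log p}{m\delta^2}. \tag{4.3}
$$
Above it, $O(s)$ entries suffice. Below it, every SURE rule needs half of the tensor. When $s\delta^2\asymp1$, the threshold is $(s/m)\log p$, which can be far smaller than the number of important variables.

The connected dictionary has at most $p(e3^R)^m$ members, so Theorem 4.3 applies when $m=O(\log p)$. Here the model size changes gradually with $n$. For $C\le k\le cm$ and $s\ge4m$, it is of order $s\{\log p/(n\delta^2)\}^{R-1}$, capped at $p$.

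The partially smooth models in [15] have important entries along one mode. We now let the direction be unknown and vary between regions, as for fibers or vessels. An *$m$-segment* is, up to a permutation of the modes, a set
$$
\{(i,\lfloor u+vi\rfloor):\ i_0\le i<i_0+m\},\qquad u\in\mathbb R^{R-1},\quad v\in[-1,1]^{R-1},
$$
with rounding in each coordinate. Up to translation, each coordinate sequence is determined by a face of an arrangement of $O(m^2)$ lines in the $(u,v)$ plane. Hence $\mathcal V$ contains at most $Rp(Cm)^{4(R-1)}$ segments, and Theorem 4.3 applies.

**Theorem 4.4.** *Let $R=2$ and let $\mathcal B$ consist of all $m$-segments in $\mathcal V$. Suppose that $p_1,p_2\ge3m$, $s\ge m^2$ and $1\le k\le m/16$. With $J=\log(m/k)$,*
$$
c\min\Big\{p,\ s\Big(1+\frac{\log m}{J^2}\Big)\Big\}\ \le\ h(s,k)\ \le\ C\,s\,\frac{\log m}{J}.
$$

At any sufficiently large fixed multiple of (4.3), it follows that $d^*\asymp\min\{p,s\log m\}$ as $m\to\infty$, for $s\ge4m^2$. The extra factor is hard to remove. If $s\log m\le p$, then $d^*=O(s)$ requires $n$ to exceed (4.3) by a factor of at least $\exp(c\sqrt{\log m})$. A factor $m^\eta$ suffices for any fixed $\eta>0$.

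The upper bound adapts Córdoba's $L^2$ method [5]. The lower bound nests Perron-tree constructions, as quantified by Keich [12], so that nearby base points share the distant parts of their segments. Altaf [1] bounds neighborhoods of a fixed truncated Nikodym set from below, at scales that depend on the set. Our configuration is built for one prescribed scale, so that bound does not apply to it.

For higher orders we need a discretized Kakeya constant. Consider a finite family $\mathcal L$ of maps $\ell(t)=u+vt$ with $u,v\in[-1,1]^{R-1}$, whose slopes are $1/m$-separated in the sup norm. Let $F\subset\mathbb R^R$ be a Borel set such that, for each $\ell\in\mathcal L$, we have $(t,\ell(t))\in F$ for all $t\in[0,1]$ outside a set of measure at most $\epsilon$. Let $\#_mF$ be the number of half-open grid cubes of side $1/m$ that meet $F$. Define
$$
\Gamma_R(m,\epsilon)=\sup_{\mathcal L,F}\ m|\mathcal L|/\#_mF.
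$$

The *Kakeya estimate* in dimension $R$ states that for each $\eta>0$ there is $\epsilon>0$ with $\Gamma_R(m,\epsilon)=O(m^\eta)$. This form of the Kakeya conjecture lies between the maximal function form and the Minkowski dimension form.

We say that order $R$ admits *near-linear screening* if the following holds for $m$-segments in the setting of Theorem 4.3. For each $\eta>0$ and all $L,a,b$, there are $C_1,C_2\ge1$ such that $d^*\le C_2m^\eta s$ whenever $nm\delta^2\ge C_1\log p$.

**Theorem 4.5.** *(i) Order three admits near-linear screening, with $C_1$ independent of $\eta$.*

*(ii) Every order $R\ge2$ admits near-linear screening if and only if the Kakeya estimate holds in every dimension $R\ge2$.*

Part (i) uses the theorem of Wang and Zahl [21], who also treat the related tube doubling problem. The projective changes of variables in the proof follow Tao [18] and Keleti [13]. The passage to products is a discrete version of Keleti's argument for extensions of line segments.

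## 5. Conclusion

We have shown that the minimax size of a screened tensor is governed by the halo function of its dictionary. Smoothing over regions of $m$ entries can reduce the sample size by a factor of $m$, and the overlaps between regions determine how many extra variables must be kept. HTS attains this tradeoff for every polynomial-size dictionary.

Several questions are not settled here. The bounds in Theorem 4.4 agree when $J\asymp1$ or $J\asymp\log m$, but they can differ by a factor of $J$ in between. For coefficients of arbitrary relative magnitude, we have one halo in the lower bound and two in the upper bound. For exponentially large dictionaries, Theorems 4.1 and 4.2 remain valid but need not match. Finally, our constants are not optimized, and we have not studied HTS numerically.

## Appendix A: Proofs

### A.1. Proof of Theorem 4.1

We first prove a slightly more general form of part (i).

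**Lemma A.1.** *Assume (C1). Let $\mathcal C_j$ be finitely many products of closed intervals, possibly unbounded, one of which is $\{0\}$. Suppose that the restriction of each $\mathcal C_j$ to each $V_t$ meets the ball of radius $\sigma$. Run (3.1)–(3.2) from positive weights $\pi_j$ that sum to one. With probability at least $1-\alpha$, for all $j$,*
$$
\operatorname{dist}^2(\widehat\phi,\mathcal C_j)\le16\operatorname{dist}^2(\phi,\mathcal C_j)+\frac{128\sigma^2}{N}\log\frac2{\alpha\pi_j}.
$$

*Proof.* Let $w_j^t$ be the weight after round $t$, and let $\mathrm E_t$ denote expectation given $\mathcal F_{t-1}$. Write
$$
g_{jt}=g_j(f^t),\qquad \mu_{jt}=\frac{\langle g_{jt},\phi_{V_t}-f^t\rangle}{8\sigma^2},\qquad a_{jt}=\frac{\|g_{jt}\|^2}{32\sigma^2}.
$$
These quantities are $\mathcal F_{t-1}$-measurable. Both $f^t$ and $\phi_{V_t}$ have norm at most $\sigma$, and $\|g_{jt}\|\le2\sigma$. Hence
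$$
\mathrm E_t\xi_j=\mu_{jt},\qquad \mathrm E_t\xi_j^2/2\le a_{jt},\qquad |\mu_{jt}|\le1/2.
$$

We begin with the total weight. Since $1+\mu_{jt}\ge1/2$,
$$
\mathrm E_t(w_j^t/w_j^{t-1})\le(1+\mu_{jt}+a_{jt})e^{-2a_{jt}}\le1+\mu_{jt}.
$$
The gradient of $\|g_j(z)\|^2$ is $-2g_j(z)$, and $\phi_{V_t}$ is feasible in (3.1). The first-order condition therefore gives $\sum_jw_j^{t-1}\mu_{jt}\le0$. It follows that $\mathrm E\sum_jw_j^T\le1$.

Next, we bound each weight from below. Let $e_{jt}$ be the distance from $\phi_{V_t}$ to the restriction of $\mathcal C_j$. Every $z$ in that restriction satisfies $\langle g_{jt},z-f^t\rangle\ge\|g_{jt}\|^2$, by the projection inequality. Thus
$$
8\sigma^2\mu_{jt}\ge\|g_{jt}\|^2-\|g_{jt}\|e_{jt}\ge\tfrac78\|g_{jt}\|^2-2e_{jt}^2.
$$
Because $(1+\xi+\xi^2/2)(1-\xi+\xi^2/2)=1+\xi^4/4\ge1$, we obtain
$$
\mathrm E_t(w_j^{t-1}/w_j^t)\le\exp(3a_{jt}-\mu_{jt})\le\exp\Big(-\frac{\|g_{jt}\|^2-16e_{jt}^2}{64\sigma^2}\Big).
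$$
With $S_j=\sum_t(\|g_{jt}\|^2-16e_{jt}^2)/(64\sigma^2)$, this gives $\mathrm E(\pi_je^{S_j}/w_j^T)\le1$.

By Markov's inequality and a union bound, with probability at least $1-\alpha$ we have $\sum_jw_j^T\le2/\alpha$ and $\pi_je^{S_j}/w_j^T\le2/(\alpha\pi_j)$ for all $j$. On this event, $S_j\le2\log\{2/(\alpha\pi_j)\}$.

Finally, the squared distance to a product of intervals is a sum of convex functions of single coordinates. Therefore $\sum_te_{jt}^2=N\operatorname{dist}^2(\phi,\mathcal C_j)$ and $\sum_t\|g_{jt}\|^2\ge N\operatorname{dist}^2(\widehat\phi,\mathcal C_j)$. □

*Proof of Theorem 4.1.* Part (i) follows from Lemma A.1. For part (ii), we work on the same event and assume that $\mathcal D$ is nonempty. Then $\delta\le\sigma$.

If $\delta<\sigma/\sqrt{Np}$, then $k\ge p$. In this case $h(\cdot,k)$ counts all entries with $\psi_x>-\infty$, and the claim holds.

Otherwise, the grid contains a level $\lambda\in(\delta/2,\delta]$. Let $x\in\mathcal D$ lie in a $\delta$-active region $B$ with sign $\nu$. The set indexed by $(B,\nu,\lambda)$ was kept, because $\lambda^2|B\cap V_t|\le\|\beta_{V_t}\|^2\le\sigma^2$. It contains $\beta$, so part (i) bounds its squared distance from $\widehat\phi$ by $2\tau$. Hence $\psi_x>\delta/2$.

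Let $A=\{y:|\widehat\phi_y|\ge\delta/4\}$. Whenever $\psi_x>\delta/2$, some region $B\ni x$ satisfies the inequality in (3.3) at a level above $\delta/2$. Each entry of $B\setminus A$ contributes at least $\delta^2/16$ to the sum, so $|B\setminus A|\le k$. Therefore
$$
\mathcal D\subseteq\{x:\psi_x>\delta/2\}\subseteq H_k(A). \tag{A.1}
$$
Part (i) for the set $\{0\}$ gives $\|\widehat\phi\|^2\le16\|\phi\|^2+\tau\le32s\delta^2+3\tau$. Thus $|A|\le512s+2k$. The middle set in (A.1) is an upper level set of $\psi$ with at most $d$ entries, so it is selected. □

### A.2. Proof of Theorem 4.2

Choose $A$ with $|A|\le s$ such that $H=H_k(A)$ has $h(s,k)$ entries. We may assume that $H$ is nonempty. For each $x\in H$, fix a region $B_x\ni x$ with $|B_x\setminus A|\le k$.

We first replace $A$ by a union of regions. Start with $D_0=\emptyset$. While some $B_x$ has more than $k$ entries in $A\setminus D_0$, add it to $D_0$. This takes at most $s/k$ steps. At the end, $|B_x\setminus D_0|\le2k$ for all $x\in H$.

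Let $q=\lfloor s/k\rfloor+1$, and draw $x_1,\dots,x_q$ independently and uniformly from $H$. Put $D_i=D_0\cup B_{x_1}\cup\dots\cup B_{x_i}$. Each region used has at most $k$ entries outside $A$, so
$$
|D_q|\le s+k(s/k+q)\le4s.
$$
Let $P$ be the joint law of the $x_i$ and data drawn from $P_{D_q}$. Define $Q$ in the same way with $P_{D_{q-1}}$. Then $\mathrm{KL}(Q\|P)\le2\kappa k$.

Let $G_i$ be the event that $x_i\notin\widehat{\mathcal S}$ and $x_l\in\widehat{\mathcal S}$ for all $l\ne i$. These events are disjoint. Under $P$ they have equal probabilities, and each implies a screening failure. Hence $P(G_q)\le\alpha/q$.

Under $Q$, the point $x_q$ is independent of the data and of the other points. If $d\le|H|/2$, it follows that $Q(G_q)\ge(1-\alpha)/2\ge1/4$. The data processing inequality now gives
$$
2\kappa k\ge Q(G_q)\log\frac1{P(G_q)}-\log2\ge\frac14\log\frac q{16\alpha}>\frac14\log\frac s{16k\alpha}.
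$$
This contradicts the assumption. □

### A.3. Proof of Theorem 4.3, Corollary 4.1 and Proposition 4.1

*Proof of Theorem 4.3(i).* Keeping every region with at most $s$ entries never fails, and it uses $h(0,s)$ entries. This proves the claim if $k\ge s/C_0$, where $C_0\ge1$ is a large constant. Since $s\delta^2\le1$, we may therefore assume that $k=\log p/(n\delta^2)$ and $n\ge C_0\log p$.

The first half of the sample supplies $n'=\lfloor n/4\rfloor$ independent tensors $G^i\sim N(0,\Sigma)$. In (4.1) we use the predictors. In (4.2) we use the differences $(Y^i\mathbf X^i-Y^{i'}\mathbf X^{i'})/\sqrt2$ over disjoint pairs. With $G_{(r)}$ denoting the mode-$r$ unfolding, define the usual moment estimators
$$
S_r=\frac{p_r}{n'p}\sum_iG^i_{(r)}G^{i\,\top}_{(r)},\qquad \widehat\Sigma=(\operatorname{tr}S_1/p_1)^{1-R}\,S_R\otimes\cdots\otimes S_1. \tag{A.2}
$$
Write $\Sigma=\gamma\,\Sigma_R\otimes\cdots\otimes\Sigma_1$ with $\operatorname{tr}\Sigma_r=p_r$. Then $\gamma\in[1/L,L]$ and $\mathrm ES_r=\gamma\Sigma_r$. Replacing each $S_r$ by its mean in (A.2) therefore gives $\Sigma$.

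For a unit vector $v$, the variable $v^\top S_rv$ is the mean square of $n'p/p_r$ jointly Gaussian coordinates whose covariance has operator norm at most $L$. In particular, $\|\mathrm ES_r\|_{\rm op}\le L$. Bernstein's inequality over a $1/4$-net of size $9^{p_r}$ shows that, with probability at least $1-\alpha/2$, for all $r$,
$$
\|S_r-\mathrm ES_r\|_{\rm op}\le C(\sqrt{\zeta_r}+\zeta_r),\qquad \zeta_r=\frac{p_r\{p_r+\log(4R/\alpha)\}}{n'p}\le\frac{C\log p}n.
$$
The last step uses $p_r^2\le Lp$. The formula for $\widehat\Sigma$ is Lipschitz in a fixed neighborhood of the means. For large $C_0$, we conclude that
$$
\|\widehat\Sigma-\Sigma\|_{\rm op}\le C\sqrt{\log p/n}\le1/(2L).
$$

Condition on a first half for which this holds. On the second half, take $U^t=Y^t\widehat\Sigma^{-1}\mathbf X^t$. In both models its mean is $\phi=\widehat\Sigma^{-1}\Sigma\beta$. Since $\|\beta\|\le1$, we have $\|\phi-\beta\|^2\le C\log p/n$. Gaussian moments give $\mathrm E\langle v,U^t\rangle^2\le24L^4\|v\|^2$.

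Run HTS with error probability $p^{-b}/2\le\alpha/2$. Then $\tau\asymp\sigma^2\log p/n$, with constants independent of $\sigma$. For a sufficiently large constant $\sigma$, both (C1) and (C2) hold. Theorem 4.1 and $k\le s$ finish the proof. □

*Proof of Theorem 4.3(ii).* Take $\Sigma=I$ and $\beta=\delta1_D$. In both models, the divergence condition of Theorem 4.2 holds with $\kappa=n\delta^2$. Set
$$
c=\min(1/4,a/16),\qquad s'=\lfloor s/4\rfloor,\qquad k'=\lfloor ck\rfloor\le s'.
$$
If $k'=0$, then $h(s',0)$ is the size of an admissible support, and so $d^*\ge h(s',0)$. Otherwise $s'\ge s/8$, and for large $p$,
$$
\log\frac{s'}{16k'\alpha}\ge\log\frac{p^a}{32}\ge\frac a2\log p\ge8\kappa k'.
$$
Theorem 4.2 applies with $(s',k')$. □

*Proof of Corollary 4.1.* If $k=s$, keep all regions of size at most $s$. Otherwise, apply Theorem 4.1 with $N=\sigma=1$ and $\beta=\phi$. For the lower bound, take scores in $\{-1,1\}$ with mean $\delta1_D$. Adding one entry to $D$ contributes divergence $-\frac12\log(1-\delta^2)\le\delta^2$. The preceding proof applies with $\kappa=\delta^2$. □

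*Proof of Proposition 4.1.* The class has become larger, so the lower bound persists. For the upper bound, use the reductions and the utilities from the proof of Theorem 4.3(i), and put $k_1=32\tau/\delta^2\asymp k$.

For each union $D_0$ of at most $s/k_1$ regions with $|D_0|\le s$, add the convex set of tensors supported on $H_{k_1}(D_0)$. There are at most $(|\mathcal B|+1)^{s/k_1}$ new sets. Share weight $1/2$ equally among them, and give each original set weight $1/(2M)$. By Lemma A.1, (A.1) still holds with $k_1$ in place of $k$.

Build $D_0$ by adding active regions as long as one contributes more than $k_1$ new entries. This takes at most $s/k_1$ steps and yields $\mathcal D(\beta)\subseteq H_{k_1}(D_0)$. For this $D_0$, Lemma A.1 gives
$$
\sum_{x\notin H_{k_1}(D_0)}\widehat\phi_x^2\le C\tau(1+s/k_1).
$$
Hence the set $A$ in (A.1) has at most $h(s,k_1)+Cs$ entries. □

### A.4. Proof of Proposition 4.2

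(i) Let $k\le m/2$. Every $x\in H_k(A)$ lies in a block on which $1_A$ has average at least $1/2$. Thus $\mathcal M_1\cdots\mathcal M_R1_A(x)\ge1/2$, where $\mathcal M_r$ is the uncentered Hardy–Littlewood maximal operator along mode $r$. These operators are bounded on $\ell^2$, so $|H_k(A)|\le C|A|$.

For the second claim, grow a block from any entry, one layer at a time. Its size at most doubles in each step, so it eventually lies in $[m,2m]$.

(ii) Let $x$ lie in a region $B$ with $|B\setminus A|\le k$. There is a connected subset of $B$ that contains $x$ and has $2k$ entries. Hence at least $k$ entries of $A$ lie within distance $2k$ of $x$. Counting pairs gives $k|H_k(A)|\le(4k+1)^R|A|$.

Conversely, $\mathcal V$ contains at least $cp/(mk^{R-1})$ disjoint boxes of size $m\times k\times\cdots\times k$. Form $A$ by placing a straight line of $m$ entries in $\lfloor s/m\rfloor$ of these boxes, or in all of them if there are fewer. Every entry of such a box is joined to its line by a path with fewer than $k$ entries off the line. Extending the path inside the line gives a region. Thus the whole box lies in $H_k(A)$. □

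### A.5. Proof of Theorem 4.4

*Upper bound.* For each $x\in H_k(A)$, choose a segment through $x$ with at most $k$ entries outside $A$. It continues for at least $m'=\lceil(m-1)/2\rceil$ entries on one side of $x$. There are four choices of mode and side. By symmetry, it suffices to bound the set $E$ of entries whose segments continue forward along the first mode.

Let $E_i$ and $A_i$ be the parts of $E$ and $A$ with first coordinate $i$. For $x=(i,y)\in E_i$, write its segment as $(i+t,y_x(t))$. Then $|y_x(t)-y-v_xt|<1$, where $|v_x|\le1$. All sums over $t$ below run over $k<t\le m'$, so that $\sum_t1/t\le J$. Since at most $k$ entries are missing,
$$
\sum_t\frac{1\{(i+t,y_x(t))\in A\}}t\ge\log\frac{m'+1}{2k+1}\ge\frac J3.
$$
Summing over $E_i$ and applying the Cauchy–Schwarz inequality gives
$$
\frac{J^2|E_i|^2}9\le\Big(\sum_t\frac{|A_{i+t}|}t\Big)\Big(\sum_{x,x'\in E_i}\sum_t\frac{1\{y_x(t)=y_{x'}(t)\}}t\Big). \tag{A.3}
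$$

Consider a pair at distance $\rho$. If $\rho<4$, it contributes at most $\log m$ to the last factor. If $\rho\ge4$, a meeting requires $\rho\le m+2$ and $\rho-2<\theta t<\rho+2$, where $\theta=|v_x-v_{x'}|\le2$. The contribution is then at most
$$
\frac{\theta}{\rho-2}+\log\frac{\rho+2}{\rho-2}\le\frac{12}\rho.
$$
The last factor in (A.3) is therefore at most $C|E_i|\log m$. Dividing by $|E_i|$ and summing over $i$ yields $J^2|E|\le CJ|A|\log m$.

*Lower bound.* Disjoint segments parallel to the first mode give $h(s,k)\ge c\min(p,s)$. Put
$$
Q=\lceil\log_2(m/k)\rceil+2,\qquad K=\lfloor\log_2m/(3Q)\rfloor.
$$
We may assume that $K/Q$ exceeds a large constant, since otherwise the preceding bound suffices. Then $K/Q\asymp\log m/J^2$.

We will construct a set $A$ and its witnessing segments in a square of side $3m$, such that
$$
|A|\le Cm^2Q/K\le m^2,\qquad |H_k(A)|\ge m^2/8. \tag{A.4}
$$
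The array contains at least $p/(36m^2)$ disjoint such squares. Placing copies in $\lfloor s/|A|\rfloor$ of them, or in all of them, then proves the theorem.

*Step 1: a line through each point.* Fix $(a,b)\in[0,1)^2$. For $0\le j\le Q+1$, let $z_j=2^{-j}(\lfloor2^ja\rfloor+2)$. Then $z_0=2$ and
$$
2^{-j}<z_j-a\le2^{1-j},\qquad 0<z_j-z_{j+1}\le2^{-j}.
$$
Divide each $[z_{j+1},z_j]$ into $K$ equal parts. This gives points $t_0>t_1>\dots>t_{r_*}$, with $r_*=(Q+1)K$ and $t_{jK}=z_j$. Define $u_r(t)=2^{-r}(t_r-t)$.

Expand $b$ greedily by setting $\rho_0=b$ and
$$
e_r=\lfloor\rho_{r-1}/u_r(a)\rfloor,\qquad \rho_r=\rho_{r-1}-e_ru_r(a),\qquad 1\le r\le r_*.
$$
We have $0\le\rho_r<u_r(a)$ for all $r\ge0$, and $u_{r-1}(a)/u_r(a)\le8$. Hence $0\le e_r\le8$. The affine function
$$
\ell_{a,b}(t)=\rho_{r_*}+\sum_{r=1}^{r_*}e_ru_r(t)
$$
has slope in $[-8,0]$ and satisfies $\ell_{a,b}(a)=b$.

For integers $0\le x_1<m$ and $0\le x_2<m/8$, take $(a,b)=(x_1/m,8x_2/m)$. The $m$-segment
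$$
\{(i,\lfloor m\ell_{a,b}(i/m)/8\rfloor):\ x_1\le i<x_1+m\}
$$
contains $(x_1,x_2)$. Put into $A$ all of its entries with $i/m>z_Q$. At most $\lfloor k/2\rfloor+1\le k$ entries are omitted. This proves the second part of (A.4).

*Step 2: late digits have little effect.* Fix a first coordinate $i$, and let $t=i/m$. A segment that contributes to $A$ there has $t\in(z_{j+1},z_j]$ for some $j<Q$. This forces $a\in[t-2^{1-j},t)$. For each $j$, the number $a$ therefore lies in one of at most five dyadic intervals of length $2^{-j-1}$.

Fix $j$ and one such interval $I$. They determine $t_0,\dots,t_{(j+1)K}$, and hence the index $r\le(j+1)K$ with $t\in(t_r,t_{r-1}]$. For $l>r$, we have $|t_l-t|\le(l-r+1)2^{-j}/K$. Also $\rho_{r_*}\le2^{-r_*-Q}\le2^{-r-j}/K$. It follows that
$$
\Big|\ell_{a,b}(t)-\sum_{l=1}^re_lu_l(t)\Big|\le25\cdot2^{-r-j}/K. \tag{A.5}
$$

*Step 3: there are few early digit strings.* A string $(e_1,\dots,e_r)$ of nonnegative integers arises at $a$ from some $b\in[0,1)$ exactly when
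$$
\sum_{l=1}^re_lu_l(a)<1,\qquad \sum_{l=l'+1}^re_l\frac{u_l(a)}{u_{l'}(a)}<1\quad(1\le l'<r). \tag{A.6}
$$
Necessity follows from the bounds on the remainders. For sufficiency, take $b$ equal to the first sum.

Keep $t_1,\dots,t_r$ fixed, and let $a^*$ be the right endpoint of $I$. Then $t_r-a^*\ge2^{-j-1}$. Every term in (A.6) is nonincreasing in $a$ on $(-\infty,t_r)$. Thus every string that arises for some $a\in I$ also arises in the greedy expansion with lengths $u_l(a^*)$.

In that expansion, step $l$ cuts each current subinterval of $[0,1)$ into pieces of length $u_l(a^*)$ and at most one shorter piece. The number of strings is therefore at most
$$
1+\sum_{l=1}^r\frac1{u_l(a^*)}\le1+\frac2{u_r(a^*)}\le5\cdot2^{r+j}.
$$

Our choice of $K$ gives $m2^{-r-j}/K\ge1$. By (A.5), each string accounts for at most $Cm2^{-r-j}/K$ entries with first coordinate $i$. Each pair $(j,I)$ thus contributes at most $Cm/K$ entries. There are at most $5Q$ pairs and at most $2m$ values of $i$, which proves (A.4). □

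### A.6. Proof of Theorem 4.5

For $m$-segments in $\mathbb Z^R$, define $I_R(m,\epsilon)=\sup_A|H_{\epsilon m}(A)|/|A|$, where $A$ is finite and nonempty. Distances in this section are in the sup norm.

**Lemma A.2.** *For $0<\epsilon<1/12$ and $m\ge6$,*
$$
c_{R,\epsilon}\,m^{-1}\Gamma_R(m,\epsilon^2/4)\le I_R(m,\epsilon)\le C_R\,\Gamma_R(m,12\epsilon).
$$
*Moreover, for every positive integer $q$ with $(q+1)\epsilon<1$,*
$$
\Gamma_{q(R-1)+1}(m,(q+1)\epsilon)\ge\{\epsilon\,\Gamma_R(m,\epsilon)\}^q.
$$

*Proof.* For the upper bound on $I_R$, it suffices as before to count the set $E$ of halo points whose segments continue forward along the first mode for at least $(m-1)/2$ entries. Fix their first coordinate, and divide that slice into cubes of side $\lfloor m/2\rfloor$. Translate one cube $Z$ into $\{0\}\times[0,m/2]^{R-1}$.

Let $A^+$ be the $2$-neighborhood of $A$, and let $W=[m/6,m/3]\times[-m,m]^{R-1}$. For $(0,y)\in E\cap Z$ with segment slope $v$, the point $(t,y+vt)$ lies in $A^+\cap W$ for all $t\in[m/6,m/3]$ outside a set of measure $\epsilon m$. The map
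$$
\Phi(t,z)=\Big(\frac m{3t}-1,\ \frac z{3t}\Big)
$$
is $C/m$-Lipschitz on $W$. It sends this line to the graph of $t'\mapsto(y/m)(1+t')+v/3$ over $[0,1]$. The new slopes $y/m$ are $1/m$-separated, and the intercepts lie in $[-1,1]^{R-1}$. The exceptional set has measure at most $12\epsilon$, since $|dt'/dt|\le12/m$.

Taking $F=\Phi(A^+\cap W)$ gives
$$
m|E\cap Z|\le C\,\Gamma_R(m,12\epsilon)\,|\{x\in A:\ x\text{ is within distance }2\text{ of }W\}|.
$$
When we sum over all slices and cubes, each point of $A$ is counted at most $Cm$ times. The upper bound follows.

For the lower bound, let $\omega=\epsilon/2$ and $\omega'=\omega/(1-\omega)$. Take a pair $(\mathcal L,F)$ with exceptional measure at most $\omega^2$. We may assume that $F\subseteq[0,1]\times[-2,2]^{R-1}$. Define
$$
\Psi(t,z)=(t',t'z/2),\qquad t'=(1+t/\omega')^{-1}\in[\omega,1].
$$
The graph of $u+vt$ is sent into the graph of $\tilde\ell(t')=\{ut'+\omega'v(1-t')\}/2$, whose slope lies in $[-1,1]^{R-1}$. Since $|dt'/dt|\le1/\omega$, the graph of $\tilde\ell$ lies in $\Psi(F)$ for all $t'\in[0,1]$ outside a set of measure $2\omega=\epsilon$.

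Let $A$ consist of the lattice points within distance $2$ of $m\Psi(F)$. Then $|A|\le C_{R,\epsilon}\#_mF$. For $0\le i<m$, the entry $(i,\lfloor m\tilde\ell(i/m)\rfloor)$ lies in $A$ unless all of $[i/m,(i+1)/m)$ is exceptional. Each of these segments therefore lies in $H_{\epsilon m}(A)$. Their initial entries $(0,\lfloor m\omega'v/2\rfloor)$ take at least $c_{R,\epsilon}|\mathcal L|$ distinct values. This proves the lower bound.

For the last claim, take $(\mathcal L,F)$ with exceptional measure at most $\epsilon$. Discard each interval $[i/m,(i+1)/m)$ over which more than $\#_mF/(\epsilon m)$ cubes meet $F$. At most $\epsilon m$ intervals are discarded. Let $F_q$ consist of the points $(t,z_1,\dots,z_q)$ such that $t\in[0,1)$ is not discarded and $(t,z_l)\in F$ for all $l$. The product family $\mathcal L^q$ has separated slopes and exceptional measure at most $(q+1)\epsilon$ in $F_q$. The claim follows from $\#_mF_q\le m\{\#_mF/(\epsilon m)\}^q$. □

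*Proof of Theorem 4.5.* We first show that near-linear screening at order $R$ is equivalent to the following statement:
$$
\text{for each }\eta>0\text{ there is }\epsilon>0\text{ with }I_R(m,\epsilon)=O(m^\eta). \tag{A.7}
$$
By Theorem 4.3(i), (A.7) is sufficient, with $C_1=C/\epsilon$.

Conversely, assume near-linear screening with $L=a=1$ and $b$ large. Put $\epsilon=c/(2C_1)$, with $c\le1/4$ from Theorem 4.3. Let $A$ have a nonempty halo at level $\epsilon m$, so that $|A|\ge m/2$. Embed $A$ and its halo in a cubical array, and take
$$
s=4|A|,\qquad\delta^2=1/s,\qquad\alpha=1/p,\qquad n=\lceil C_1s\log p/m\rceil.
$$
For a sufficiently large array, Theorem 4.3 applies and $k\ge m/(2C_1)$. Thus $|H_{\epsilon m}(A)|\le2d^*\le8C_2m^\eta|A|$, which is (A.7).

For part (i), we use Theorem 1.2 of [21] in the following form. For every $\eta>0$ there is $K_\eta$ such that, for all sufficiently small $\rho$, the following holds. If tubes $\mathsf T$ of length one and radius $\rho$ in the unit ball of $\mathbb R^3$ have $\rho$-separated directions, and $Y(\mathsf T)\subseteq\mathsf T$ are measurable with $|Y(\mathsf T)|\ge\lambda|\mathsf T|$, then
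$$
\Big|\bigcup Y(\mathsf T)\Big|\ge\rho^\eta\lambda^{K_\eta}\sum|\mathsf T|.
$$

Take $(\mathcal L,F)$ with exceptional measure at most $1/2$. Shrink the configuration by a fixed factor, extend the graphs to unit segments, and thicken them to radius $\rho=c/m$. For small $c$, the directions are $\rho$-separated. Let $Y(\mathsf T)$ be the part of $\mathsf T$ within distance $\rho$ of the shrunken set $F$. It occupies at least a fixed fraction of $\mathsf T$. Consequently,
$$
m^{-3}\#_mF\ge c_\eta m^{-\eta-2}|\mathcal L|.
$$
Hence $\Gamma_3(m,1/2)=O(m^\eta)$ for every $\eta$. Lemma A.2 gives (A.7) with $\epsilon=1/24$, which proves (i).

For part (ii), the Kakeya estimate in dimension $R$ implies (A.7) by Lemma A.2. Conversely, suppose that (A.7) holds for all orders. Fix $R$ and $q$, and put $R'=q(R-1)+1$. For some $\epsilon<1/12$, we have $I_{R'}(m,\epsilon)=O(m)$. Lemma A.2 first gives $\Gamma_{R'}(m,\epsilon^2/4)=O(m^2)$, and then
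$$
\Gamma_R\Big(m,\frac{\epsilon^2}{4(q+1)}\Big)=O(m^{2/q}).
$$
Since $q$ is arbitrary, the Kakeya estimate holds in dimension $R$. □
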